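# Edge Directions of Facets of $n$-Dimensional Infinite Group Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how few edge directions a continuous piecewise linear facet of the $n$-dimensional infinite group problem can have. We prove that such a facet has at least $2n-1$ edge directions if it is genuinely $n$-dimensional, and that this bound is attained for every $n$ and every right-hand-side. We also characterize the sets of rational directions that attain it. We then study sums of one-dimensional piecewise linear functions of several aggregated rows. We give a linear-algebraic condition on the rows that decides, for generic right-hand-sides, whether such a sum with more than one term can be a facet. For $n\ge2$, a genuinely $n$-dimensional facet of this form requires at least $2n$ aggregated rows. For generic right-hand-sides, any $2n$ aggregated rows in general position suffice.

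## 1 Introduction.

The infinite group problem of Gomory and Johnson [9, 10] is a source of cutting planes that use several rows of a simplex tableau at once; see Basu, Hildebrand and Köppe [2] for a survey. The simplest way to use several rows is to aggregate them with integer multipliers and to apply a one-dimensional function to the result. Dey and Richard [7] proved that this procedure turns piecewise linear facets of the one-dimensional problem into facets of the two-dimensional problem. All edges of these facets are parallel. They also constructed a facet that is not an aggregation, and its edges have three directions. Two questions arise. How many edge directions does a facet need in order to make genuine use of $n$ rows? And can a new facet be obtained by adding up one-dimensional functions of several aggregated rows?

Subsequent work has concentrated on the number of gradients. Cornuéjols and Molinaro [6] proved that minimal functions with three gradients and three edge directions are facets of the two-dimensional problem. Basu, Hildebrand, Köppe and Molinaro [4] proved that a genuinely $n$-dimensional piecewise linear minimal function has at least $n+1$ gradients, and that it is a facet if it has exactly $n+1$. Near the origin such a facet is the support function of a simplex, so it has $n(n+1)/2$ edge directions. Other multi-row constructions are given by Dey and Richard [8], by Basu, Conforti, Di Summa and Paat [1], and by Lebair and Basu [13]. We are not aware of a previous lower bound on the number of edge directions beyond the obvious bound $n$, or of previous work on the second question. We show that the minimum number of directions is $2n-1$. We also show that sums of functions of aggregated rows do yield new facets, and that for genuinely $n$-dimensional sums the threshold is $2n$.

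In §2 we recall the group problem and define edge directions. In §3 we give conditions under which a minimal function splits into subadditive summands. In §4 we deduce the lower bound $2n-1$ in Theorem 13, together with a necessary condition for equality. In §5 we prove in Theorem 19 that this condition is sufficient for rational directions. In §6 we introduce sums of functions of aggregated rows, and give in Theorem 24 a condition under which they yield nothing new. In §7 we prove in Theorem 31 that they yield a new facet, for generic right-hand-sides, whenever this condition fails. We conclude in §8 with open questions.

## 2 The Group Problem.

In this section we collect the definitions and known results that we use. Let $I^n=\mathbb R^n/\mathbb Z^n$. We identify functions on $I^n$ with functions on $\mathbb R^n$ that are periodic modulo $\mathbb Z^n$.

**Definition 1** *Let $r\in\mathbb R^n\setminus\mathbb Z^n$. The $n$-dimensional infinite group problem with right-hand-side $r$ is the set of finitely supported $t:I^n\to\mathbb Z_+$ with $\sum_u u\,t(u)=r$ in $I^n$. A function $\phi:I^n\to\mathbb R_+$ is valid if $\sum_u\phi(u)t(u)\ge1$ for all these $t$. Let $P(\phi)$ be the set of $t$ for which equality holds. A valid function $\phi$ is*

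1. *minimal if no other valid function $\phi'$ satisfies $\phi'\le\phi$,*
2. *extreme if it is not the midpoint of two distinct valid functions,*
3. *a facet if no other valid function $\phi'$ satisfies $P(\phi')\supseteq P(\phi)$.*

Facets are extreme, and extreme functions are minimal [4]. We prove our lower bounds for extreme functions, and our constructions give facets.

Write $\Delta\phi(x,y)=\phi(x)+\phi(y)-\phi(x+y)$ and $E(\phi)=\{(x,y):\Delta\phi(x,y)=0\}$. The function $\phi$ is *subadditive* if $\Delta\phi\ge0$. It is *symmetric* if $\phi(x)+\phi(r-x)=1$ for all $x$. If $\phi$ is symmetric and $x+y+z=r$, then
$$\Delta\phi(x,y)=\phi(x)+\phi(y)+\phi(z)-1 .$$
We call this number the *slack* of $\phi$ at $(x,y,z)$. The next two theorems are due to Gomory and Johnson; see [4] for the $n$-dimensional statements.

**Theorem 2** *A function $\phi:I^n\to\mathbb R_+$ is minimal iff $\phi(0)=0$ and $\phi$ is subadditive and symmetric.* □

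**Theorem 3 (Facet Theorem)** *If $\phi$ is minimal and no other minimal function $\phi'$ satisfies $E(\phi')\supseteq E(\phi)$, then $\phi$ is a facet.* □

We use the Interval Lemma in the form given in [3].

**Proposition 4** *Let $g:\mathbb R^n\to\mathbb R$ be bounded, and let $U,V$ be full-dimensional convex sets with $U\times V\subseteq E(g)$. Then $g$ is affine on $U$, on $V$ and on $U+V$, with the same gradient.* □

The following consequence is standard.

**Lemma 5** *Let $\phi'$ be minimal. Assume that for each $s\in\mathbb R^n$ we have $(ts,t's)\in E(\phi')$ for all small $t,t'\ge0$. Then $t\mapsto\phi'(ts)$ is linear for small $t\ge0$, and $\phi'$ is continuous.*

**Proof:** Since $0\le\phi'\le1$, the first claim follows from Proposition 4 in dimension one. Hence $\phi'(y)\le\sum_i\phi'(y_ie_i)\to0$ as $y\to0$. Finally, $|\phi'(x+y)-\phi'(x)|\le\max\{\phi'(y),\phi'(-y)\}$. □

Throughout, *piecewise linear* means continuous and affine on each cell of a locally finite polyhedral complex that covers $\mathbb R^n$.

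**Definition 6 (Edges and directions)** *An edge of a piecewise linear function $\phi$ is an $(n-1)$-dimensional cell on whose two sides the gradients of $\phi$ differ. Its direction is its normal line, which is spanned by the difference of these gradients. We denote the set of directions of the edges of $\phi$ by $\Lambda(\phi)$.*

We represent a direction by a nonzero vector, which we take to be integer and primitive if the direction is rational.

Let $\phi$ be periodic and piecewise linear. Then $\Lambda(\phi)$ is finite. If $d$ is orthogonal to $\Lambda(\phi)$, the slope of $\phi$ along $d$ is the same in all cells, and it is zero because $\phi$ is bounded. Thus $\phi$ is constant along $d$ iff $d\in\Lambda(\phi)^\perp$. As in [4], we call $\phi$ *genuinely $n$-dimensional* if there is no such $d\neq0$, that is, if $\Lambda(\phi)$ spans $\mathbb R^n$.

## 3 Splitting minimal functions.

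In this section we first split a function according to the directions of its edges. We then give a condition under which the summands inherit subadditivity.

**Definition 7** *A triangle is a set of three distinct directions that span a plane. A partition $\Lambda_1,\dots,\Lambda_k$ of $\Lambda(\phi)$ into nonempty parts is closed if every triangle in $\Lambda(\phi)$ lies in one part. We say that $\phi$ splits along the partition if $\phi=\sum_i\phi_i$, where each $\phi_i$ is periodic and piecewise linear, $\phi_i(0)=0$, and $\Lambda(\phi_i)=\Lambda_i$.*

The next proof uses the classical reconstruction of a piecewise linear function from its jumps. Triangles play a similar role in the decomposition of polytopes; see Shephard [16].

**Proposition 8** *A piecewise linear minimal function $\phi$ splits along every closed partition of $\Lambda(\phi)$.*

**Proof:** For adjacent $n$-dimensional cells $Q,Q'$, let $J(Q,Q')$ be the affine function that describes $\phi$ on $Q'$ minus the one that describes it on $Q$. It vanishes on $Q\cap Q'$. Let $J_i(Q,Q')=J(Q,Q')$ if $Q\cap Q'$ is an edge with direction in $\Lambda_i$, and let $J_i(Q,Q')=0$ otherwise.

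The jumps $J$ around an $(n-2)$-dimensional cell add up to zero. They lie in the two-dimensional space of affine functions that vanish on this cell. If they have three or more directions, all these directions lie in one part, because the partition is closed. If they have at most two, the jumps of each direction add up to zero separately. In both cases the jumps $J_i$ add up to zero.

A closed path in general position can be contracted while avoiding the cells of dimension less than $n-2$. Therefore the jumps $J_i$ add up to zero along every such path, and they are the jumps of a function $\phi_i$ that is affine on each cell. This function is continuous, since the $n$-dimensional cells containing a given point are connected through $(n-1)$-dimensional cells containing it.

For $z\in\mathbb Z^n$, the functions $\phi(x+z)-\phi(x)$ and $\phi(x)+\phi(r-x)$ have no edges. Hence neither do
$$A_z(x)=\phi_i(x+z)-\phi_i(x),\qquad S(x)=\phi_i(x)+\phi_i(r-x),$$
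so $A_z$ and $S$ are affine. The constant function $S(x+z)-S(x)=A_z(x)-A_z(r-x-z)$ has gradient $2\nabla A_z$. Thus $A_z$ is a constant, and this constant is additive in $z$. After subtracting an affine function, $\phi_i$ is periodic and $\phi_i(0)=0$. Finally, $\phi-\sum_i\phi_i$ is affine, periodic and zero at the origin, so it vanishes. □

The summands need not be subadditive, as §7 will show. To control them we borrow the count that Lovász and Yemini [14] use for the rigidity of graphs in the plane.

**Definition 9 (Weight)** *For a nonempty set $S$ of directions, let $\rho(S)=2\operatorname{rank}(S)-1$. The weight of a partition $\Lambda_1,\dots,\Lambda_k$ is $\sum_i\rho(\Lambda_i)$. A partition of minimum weight is called optimal.*

**Proposition 10** *If a piecewise linear minimal function $\phi$ splits along an optimal partition of $\Lambda(\phi)$ with $k\ge2$ parts, then $\phi$ is not extreme.*

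**Proof:** Let $V_j=\operatorname{span}\Lambda_j$, let $d_j=\dim V_j$, and let $V_J=\sum_{j\in J}V_j$. Merging parts does not decrease the weight, so
$$\sum_{j\in J}(2d_j-1)\le2\dim V_J-1\qquad\text{for all }J\neq\emptyset.\tag{1}$$
Fix an index $i$. The proof is in three steps.

*Step 1: the other indices can be divided into sets $X,Y$ with $V_i\cap V_X=V_i\cap V_Y=\{0\}$.* Rado's theorem [15] states that a finite family of finite sets of vectors has linearly independent representatives iff, for every $q$, any $q$ of the sets span a space of dimension at least $q$.

Let $B_j$ be a basis of $V_j$, and let $W_j=(B_j\times\{0\})\cup(\{0\}\times B_j)\subseteq\mathbb R^{2n}$. Take $2d_i$ copies of $W_i$, and $2d_j-1$ copies of $W_j$ for each $j\ne i$. By (1), Rado's condition holds. The representatives include all of $W_i$ and all but one element of each other $W_j$. Put $j$ in $X$ if they include $B_j\times\{0\}$. Otherwise they include $\{0\}\times B_j$, and we put $j$ in $Y$. Linear independence gives the claim.

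*Step 2: $\phi_i$ is subadditive.* Let $x,y\in\mathbb R^n$. By Step 1, $V_i^\perp+V_X^\perp=\mathbb R^n$, so there is $x'\in V_X^\perp$ with $x'-x\in V_i^\perp$. Similarly, there is $y'\in V_Y^\perp$ with $y'-y\in V_i^\perp$. Each $\phi_j$ is constant along $V_j^\perp$ and vanishes at the origin. Hence $\Delta\phi_j(x',y')=0$ for $j\ne i$, and
$$\Delta\phi_i(x,y)=\Delta\phi_i(x',y')=\Delta\phi(x',y')\ge0 .$$

*Step 3: $\phi$ is not extreme.* Each $\phi_i$ is nonnegative, because $\phi_i(x)\ge\phi_i(Nx)/N\to0$. Since $\Delta\phi(x,r-x)=0$ and all summands are subadditive, $\phi_i(x)+\phi_i(r-x)=\phi_i(r)$ for all $x$. As $\phi_i\ne0$, we have $\phi_i(r)>0$. Thus $\phi$ is a convex combination, with positive weights, of the distinct minimal functions $\phi_i/\phi_i(r)$. □

## 4 The number of edge directions.

In this section we combine Propositions 8 and 10. The following lemma shows that a partition can be both closed and optimal.

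**Lemma 11** *If a triangle meets more than one part of an optimal partition, then merging the parts that it meets gives an optimal partition.*

**Proof:** The triangle meets $q\in\{2,3\}$ parts, of ranks $d_1,\dots,d_q$. The sum of their spans is not direct. Hence their union $S$ satisfies $\rho(S)\le2(\sum_jd_j-1)-1\le\sum_j(2d_j-1)$. □

**Definition 12 (Triangle tree)** *Let $n\ge2$. A triangle tree is a union of triangles $T_1,\dots,T_{n-1}$ that spans $\mathbb R^n$ and in which each $T_k$ with $k\ge2$ has exactly one direction $\lambda_k$ in common with $T_1\cup\dots\cup T_{k-1}$.*

A triangle tree has $2n-1$ directions, and each $T_k$ with $k\ge2$ increases the rank by exactly one.

**Theorem 13** *Let $\phi$ be a genuinely $n$-dimensional piecewise linear extreme function. Then every partition of $\Lambda(\phi)$ has weight at least $2n-1$. In particular, $|\Lambda(\phi)|\ge2n-1$. If $n\ge2$ and $|\Lambda(\phi)|=2n-1$, then $\Lambda(\phi)$ is a triangle tree.*

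**Proof:** Start from an optimal partition and apply Lemma 11 until the partition is closed. By Propositions 8 and 10, it then has a single part. Hence the minimum weight is $2n-1$. The partition into singletons has weight $|\Lambda(\phi)|$, which gives the bound.

Now assume that $n\ge2$ and $|\Lambda(\phi)|=2n-1$. The partition into singletons is then optimal, so $|S|\le\rho(S)$ for every nonempty $S\subseteq\Lambda(\phi)$. Merging along triangles leads from this partition to a single part. Therefore every nonempty proper subset $S$ is met by a triangle that is not contained in $S$.

Start with any triangle $S=T_1$, for which $|S|=\rho(S)$. Whenever $|S|=\rho(S)$, no further direction of $\Lambda(\phi)$ lies in the span of $S$, since adding it would violate the inequality above. A triangle that meets $S$ without being contained in it therefore has exactly one direction in $S$. Adding this triangle increases both $|S|$ and $\rho(S)$ by two. We continue until $S=\Lambda(\phi)$. □

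The theorem has a geometric interpretation for the directions of the standard triangulation of $\mathbb R^n$. Let $e_0=0$.

**Corollary 14** *Let $\phi$ be as in Theorem 13, and assume that all its directions are of the form $e_i-e_j$. Then the graph on $\{0,\dots,n\}$ formed by these pairs $ij$ is generically rigid in the plane.*

**Proof:** By [14], a graph on $N$ nodes is generically rigid in the plane iff $\sum_i(2N_i-3)\ge2N-3$ for every partition of its edge set, where $N_i$ is the number of nodes met by the $i$-th part. That part has rank at most $N_i-1$, so Theorem 13 gives the inequality. □

## 5 A family of facets with $2n-1$ directions.

In this section we realize every rational triangle tree. We place a three-gradient function on the plane of each triangle. All but the first of these functions violate subadditivity slightly, and each violation is exactly compensated by an earlier function. The resulting equalities tie the summands together.

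We use the three-gradient facet $\psi$ of Dey and Richard [7] with right-hand-side $f=(\frac12,\frac12)$. It is a piecewise linear minimal function with gradients
$$\alpha_1=(1,1),\qquad\alpha_2=(1,-1),\qquad\alpha_3=(-3,1).$$
Note that $\alpha_1+2\alpha_2+\alpha_3=0$. The definition of each summand below combines the fill-in procedure of [9, 12] with a symmetrization at level $\frac12$, as in [5, 13].

**Construction 15** *Let $T_1\cup\dots\cup T_{n-1}$ be a triangle tree of rational directions. Let $A_k$ be a $2\times n$ matrix whose rows are a basis of the lattice $\mathbb Z^n\cap\operatorname{span}T_k$. Assume that $r_k=A_kr\notin\mathbb Z^2$ for all $k$. For $l=2,\dots,n-1$, choose an index $l^-<l$ with $\lambda_l\in T_{l^-}$. Let $\delta=1/(18n)$.*

*1. For $l=2,\dots,n-1$, choose $u_l^1,u_l^2,u_l^3\in\mathbb R^n$ with sum $r$, such that the following hold modulo integers for all $k$.*

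- *(a) The points $0$ and $A_ku_l^i$ are distinct. No two of them, equal or not, add up to $r_k$.*
- *(b) Three of the points $A_ku_l^i$, with repetition allowed, add up to $r_k$ only if they are $A_ku_l^1,A_ku_l^2,A_ku_l^3$ for one $l$.*
- *(c) For each $\lambda\in T_k$, the numbers $0$ and $\lambda\cdot u_l^i$ are distinct.*

*Let $D_k$ be the set of points in (a). Define costs by $c_k(0)=0$ and*
$$c_k(A_ku_l^i)=\begin{cases}\frac13-\delta&\text{if }k=l,\\ \frac13+\delta&\text{if }k=l^-,\\ \frac13&\text{otherwise.}\end{cases}$$

*2. Choose a nonsingular integer matrix $B_k$ such that the vectors $A_k^TB_k^T(\alpha_i-\alpha_j)$, $i<j$, have the three directions of $T_k$. For a large number $L$, an integer $M\ge L/\delta$, and $x\in\mathbb R^2$, let*
$$\mu_k(x)=L\max_i\alpha_i\cdot B_kx,\qquad\nu_k(x)=\min_{z\in\mathbb Z^2}\mu_k(x+z),$$
$$\theta_k(x)=\min_{p\in D_k}\{c_k(p)+\nu_k(x-p)\},$$
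$$h_k(x)=\tfrac12+\tfrac LM\Big(\psi\big(MB_k(x-\tfrac{r_k}2)+\tfrac f2\big)-\tfrac12\Big),$$
$$F_k(x)=\max\big\{1-\theta_k(r_k-x),\ \min\{h_k(x),\theta_k(x)\}\big\}.$$

*3. Let $\Phi_k(x)=F_k(A_kx)$ and $\phi=\frac1{n-1}\sum_k\Phi_k$.*

These choices are possible. The congruence $0+0\equiv r_k$ is excluded by assumption. Every other failure of (a)–(c) is a nontrivial linear congruence in the free variables $u_l^1,u_l^2$, so almost every choice works. The matrix $B_k$ exists because any three distinct rational directions in a plane can be mapped to any other three by a rational linear map.

We say that $x\in\mathbb R^2$ is *attached* to $p\in D_k$ if
$$F_k(x)=c_k(p)+\nu_k(x-p)<\tfrac12-\delta .$$
The function $\nu_k/L$ is at least a fixed positive multiple of the distance to $\mathbb Z^2$. Hence a point attached to $p$ lies within $O(1/L)$ of $p$ in $I^2$. For large $L$, it is attached to no other point.

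**Lemma 16** *Let $L$ be large. Then $F_k$ is nonnegative, periodic, piecewise linear and symmetric with respect to $r_k$. Its gradients are the vectors $LB_k^T\alpha_i$, it equals $\mu_k$ near the origin, and $F_k(p)=c_k(p)$ for $p\in D_k$. Its slack $\sigma$ at three points with sum $r_k$ satisfies the following.*

1. *If one of the points is attached to $0$, then $\sigma\ge0$.*
2. *If none is attached to $0$ and one is not attached at all, then $\sigma\ge\frac16-3\delta$.*
3. *Otherwise the points are attached, in some order, to $A_ku_l^1,A_ku_l^2,A_ku_l^3$ for one $l$, and $\sigma\ge3c_k(A_ku_l^1)-1$.*

**Proof:** The function $\nu_k$ is subadditive. By (a), for large $L$,
$$\theta_k(x)+\theta_k(r_k-x)\ge\min_{p,q\in D_k}\nu_k(r_k-p-q)\ge1 .$$
Hence $F_k(x)$ is the median of $1-\theta_k(r_k-x)$, $h_k(x)$ and $\theta_k(x)$. The symmetry of $\psi$ implies that of $h_k$, and so that of $F_k$. All three functions have their gradients among the $LB_k^T\alpha_i$.

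We have $\min\{h_k,\theta_k\}\le F_k\le\theta_k$ and $h_k\ge\frac12-\delta$. Thus $F_k=\theta_k$ wherever either of them is less than $\frac12-\delta$. This gives nonnegativity and, for large $L$, the values near the origin and on $D_k$. It also shows that $F_k\ge\frac12-\delta$ at points that are not attached.

The gradients of $F_k$ and its periodicity give $F_k(x+y)-F_k(y)\le\nu_k(x)$, which proves 1. In case 2, we have $\sigma\ge2(\frac13-\delta)+(\frac12-\delta)-1$. In case 3, the sum of the three points of $D_k$ is within $O(1/L)$ of $r_k$ in $I^2$. For large $L$ it equals $r_k$, and (b) applies. □

**Proposition 17** *For large $L$, the function $\phi$ of Construction 15 is minimal.*

**Proof:** Only subadditivity remains to be verified. Let $x+y+z=r$, and let $\sigma_k$ be the slack of $\Phi_k$ at $(x,y,z)$. Suppose that $\sigma_l<0$. By Lemma 16, we have $l\ge2$ and $\sigma_l\ge-3\delta$, and the points $A_lx,A_ly,A_lz$ are attached to the three points $A_lu_l^i$.

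The vector $\lambda_l$ is an integer combination of the rows of $A_l$. Hence $\lambda_l\cdot x,\lambda_l\cdot y,\lambda_l\cdot z$ are within $O(1/L)$ of the three numbers $\lambda_l\cdot u_l^i$ modulo 1. The vector $\lambda_l$ is also an integer combination of the rows of $A_{l^-}$. By (c), each of $A_{l^-}x,A_{l^-}y,A_{l^-}z$ is therefore either not attached or attached to the corresponding point $A_{l^-}u_l^i$. There are two cases.

1. For some $l$ with $\sigma_l<0$, one of these points is not attached. Then $\sigma_{l^-}\ge\frac16-3\delta$, so $\sum_k\sigma_k\ge\frac16-3\delta(n-1)>0$.
2. For every $l$ with $\sigma_l<0$, all three are attached. Then $\sigma_{l^-}\ge3\delta$. Different such $l$ have different $l^-$, because a point is attached to at most one element of $D_{l^-}$. Hence $\sum_k\sigma_k\ge0$. □

Next we identify the functions that share the local equalities of $\phi$. Write $\partial_sg(x)=\lim_{t\to0^+}(g(x+ts)-g(x))/t$. For $0\le m\le n-1$, let $\mathcal L_m$ be the vector space of continuous functions $g:\mathbb R^n\to\mathbb R$ for which every $\partial_sg(0)$ exists and, for all $x$ and $s$,
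$$\partial_s\Phi_k(x)=\partial_s\Phi_k(0)\ \text{ for all }k\le m\quad\Longrightarrow\quad\partial_sg(x)=\partial_sg(0).\tag{2}$$

**Lemma 18** *The space $\mathcal L_m$ is spanned by $\Phi_1,\dots,\Phi_m$ and the affine functions.*

**Proof:** These functions clearly belong to $\mathcal L_m$. We prove the converse by induction, using the fact that a continuous function of one variable with a constant one-sided derivative is affine. If $g\in\mathcal L_0$, this fact gives $g(x+s)-g(x)=g(s)-g(0)$ for all $x,s$. Hence $g$ is affine.

Let $m\ge1$, and let $\lambda_1$ denote any direction of $T_1$. Choose $d$ orthogonal to $T_1,\dots,T_{m-1}$ and $\lambda_m$, but not to $T_m$. Label the gradients of $\Phi_m$ as $a,b,c$, with $a-b$ parallel to $\lambda_m$. Then $a\cdot d=b\cdot d\ne c\cdot d$. A positive combination of $a,b,c$ is zero, so we may assume that $a\cdot d>0>c\cdot d$. By Lemma 16,
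$$\partial_s\Phi_m(0)=\max\{a\cdot s,\ b\cdot s,\ c\cdot s\}.$$

Let $g\in\mathcal L_m$. Since $\partial_d\Phi_m(0)+\partial_{-d}\Phi_m(0)>0$, we can subtract from $g$ a multiple of $\Phi_m$ and a linear function so that $\partial_dg(0)=\partial_{-d}g(0)=0$.

On a line parallel to $d$, the functions $\Phi_k$ with $k<m$ are constant, and $\Phi_m$ has slopes $a\cdot d$ and $c\cdot d$. Apply (2) with $s=d$ where $\Phi_m$ increases, and with $s=-d$ where it decreases. It follows that $g$ is constant along $d$.

We claim that $g\in\mathcal L_{m-1}$. Let $x,s$ satisfy the premise of (2) for $k<m$. Since $\Phi_m$ is bounded, it decreases on some segment of $x+\mathbb Rd$. Choose $x'$ in this segment such that every cell containing $x'$ contains a subsegment. Then $\Phi_m$ has gradient $c$ throughout a neighborhood of $x'$. For $s'=s-td$ with $t$ large, we have $\partial_{s'}\Phi_m(0)=c\cdot s'$. Thus $x',s'$ satisfy the premise of (2) for all $k\le m$. As $g$ is constant along $d$,
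$$\partial_sg(x)=\partial_{s'}g(x')=\partial_{s'}g(0)=\partial_sg(0).$$
This proves the claim and completes the induction. □

**Theorem 19** *For large $L$, the function $\phi$ of Construction 15 is a genuinely $n$-dimensional facet with $\Lambda(\phi)=T_1\cup\dots\cup T_{n-1}$.*

**Proof:** Let $\phi'$ be minimal with $E(\phi')\supseteq E(\phi)$. Since $\phi$ is piecewise linear, Lemma 5 applies to $\phi'$. If $x,s$ satisfy the premise of (2) with $m=n-1$, then $(x,ts)\in E(\phi)$ for small $t\ge0$. Hence $\phi'(x+ts)-\phi'(x)=\phi'(ts)$, and so $\phi'\in\mathcal L_{n-1}$.

By Lemma 18, $\phi'=\sum_kw_k\Phi_k$, where the affine term vanishes because $\phi'$ is periodic and $\phi'(0)=0$. Evaluating at $r$ gives $\sum_kw_k=1$. At $(u_l^1,u_l^2,u_l^3)$, the slack of $\Phi_l$ is $-3\delta$, that of $\Phi_{l^-}$ is $3\delta$, and the other slacks are zero. Thus $(u_l^1,u_l^2)\in E(\phi)\subseteq E(\phi')$, which gives $w_l=w_{l^-}$. All weights are therefore equal, so $\phi'=\phi$. By Theorem 3, $\phi$ is a facet.

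The triangles span $\mathbb R^n$, so $\phi(s)>0$ for small $s\ne0$. Hence $\phi$ is genuinely $n$-dimensional. Its directions belong to the triangle tree, and by Theorem 13 all $2n-1$ of them occur. □

**Corollary 20** *For every $n\ge1$ and every $r\notin\mathbb Z^n$, the minimum number of edge directions of a genuinely $n$-dimensional piecewise linear facet is $2n-1$. For $n\ge2$, a set of $2n-1$ rational directions is the set of directions of such a facet, for some right-hand-side, iff it is a triangle tree.*

**Proof:** Necessity is Theorem 13. Every rational triangle tree satisfies the assumption of Construction 15 for almost every $r$. Given $r$, we may assume that its first component is fractional. For $n\ge2$, we then take $T_k=\{e_1,e_{k+1},e_1-e_{k+1}\}$. For $n=1$, we take the Gomory mixed integer function. □

## 6 Sums of functions of aggregated rows.

We now turn to the second question. In this section and the next, $\Lambda=\{\lambda_1,\dots,\lambda_m\}$ is a set of pairwise nonparallel primitive integer vectors. Each of them describes an aggregated row.

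**Definition 21 (Separable)** *A function $\phi$ is separable over $\Lambda$ if*
$$\phi(x)=\sum_{j=1}^mg_j(\lambda_j\cdot x),$$
*where each $g_j$ is piecewise linear with period 1 and $g_j(0)=0$. It is aggregated if at most one $g_j$ is nonzero.*

We do not require the $g_j$ to be valid or subadditive. A breakpoint of $g_j$ creates edges of direction $\lambda_j$, which the other summands cannot cancel. Hence such a sum is constant only if every summand is constant. It follows that $\phi$ determines the $g_j$, and that $\Lambda(\phi)=\{\lambda_j:g_j\ne0\}$. It also follows that, if $\phi$ is symmetric,
$$g_j(t)+g_j(\lambda_j\cdot r-t)=g_j(\lambda_j\cdot r)\qquad\text{for all }j\text{ and }t.\tag{3}$$

**Proposition 22** *For $n\ge2$, a genuinely $n$-dimensional separable extreme function has at least $2n$ nonzero summands.*

**Proof:** Otherwise, by Theorem 13, it has exactly $2n-1$ directions and the partition into singletons is optimal. The function splits along this partition, which contradicts Proposition 10. □

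The following property decides which sets $\Lambda$ yield new facets.

**Definition 23 (Isolable)** *The vector $\lambda_i$ is isolable in $\Lambda$ if $\Lambda\setminus\{\lambda_i\}$ can be divided into three possibly empty sets $X,Y,Z$ such that the following linear map is onto:*
$$X^\perp\times Y^\perp\times Z^\perp\to\mathbb R^n\times\mathbb R\times\mathbb R,\qquad(x,y,z)\mapsto(x+y+z,\ \lambda_i\cdot x,\ \lambda_i\cdot y).\tag{4}$$

When $Z=\emptyset$, the map (4) is onto iff neither $X$ nor $Y$ has $\lambda_i$ in its span. This special case is the condition of complexity at most one of Green and Tao [11]. The third set reflects the symmetry of minimal functions.

**Theorem 24** *Assume that every vector of $\Lambda$ is isolable. Then, for every right-hand-side, every minimal function that is separable over $\Lambda$ is a convex combination of aggregated minimal functions. In particular, it is extreme only if it is aggregated.*

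**Proof:** Fix $i$ and $t,t'\in\mathbb R$. Let $(x,y,z)$ be mapped to $(r,t,t')$ by (4). For $j\ne i$, one of $\lambda_j\cdot x$, $\lambda_j\cdot y$, $\lambda_j\cdot z$ is zero. Hence $\Delta g_j(\lambda_j\cdot x,\lambda_j\cdot y)=0$, where we use (3) in the last case. Therefore $\Delta g_i(t,t')=\Delta\phi(x,y)\ge0$. We conclude as in Step 3 of the proof of Proposition 10. □

## 7 A family of separable facets.

In this section we prove the converse of Theorem 24 for generic right-hand-sides. We first build a separable minimal function with a summand that is not subadditive. We then show that it lies in a polytope whose vertices are separable facets.

Assume that $\lambda_1$ is not isolable. After changing signs, there is a vector $y_0$ with $\lambda_j\cdot y_0>0$ for all $j$. We associate two finite collections of data with $\Lambda$.

First, for each division $X,Y,Z$ of $\Lambda\setminus\{\lambda_1\}$, some nonzero rational vector $(\xi,\alpha,\beta)$ is orthogonal to the image of (4). This means that
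$$\xi+\alpha\lambda_1\in\operatorname{span}X,\qquad\xi+\beta\lambda_1\in\operatorname{span}Y,\qquad\xi\in\operatorname{span}Z.\tag{5}$$
If $\xi=0$ and $\alpha\ne0$, we may replace $\beta$ by $0$. Hence we may assume that $(\xi,\alpha+\beta)\ne0$. After scaling, $\xi,\alpha,\beta$ are integer and the three vectors in (5) are integer combinations of $X$, $Y$ and $Z$ respectively. We fix one such *certificate* for each division.

Second, for each *circuit* $C$, that is, the index set of a minimal linearly dependent subset of $\Lambda$, we fix an integer relation $\sum_{j\in C}c_j\lambda_j=0$. Its coefficients are nonzero, and it is unique up to scaling.

Let $\Xi$ be the finite set of nonzero vectors among the following:

- the vectors $2\lambda_j$,
- the vectors $\xi$ of the certificates,
- the vectors $\sum_{j\in C}k_jc_j\lambda_j$, where $C$ is a circuit and $k_j\in\{0,1,2\}$.

We call $r$ *generic* if $\xi\cdot r\notin\mathbb Z$ for all $\xi\in\Xi$. The generic right-hand-sides form an open set of full measure, in which the rational points are dense. Fix a generic $r$.

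We need two observations. For $f\in(0,1)\setminus\{\frac12\}$, call $(\frac{f-1}2,\frac f2)$ the *low arc* of $I^1$, and call $(\frac f2,\frac{f+1}2)$ the *high arc*. The points
$$0,\quad\tfrac12,\quad f,\quad f+\tfrac12,\quad\tfrac f2,\quad\tfrac{f+1}2\tag{6}$$
are distinct in $I^1$. The points $0$ and $f+\frac12$ lie in the low arc, while $\frac12$ and $f$ lie in the high arc. Doubling maps the high arc onto $I^1$ minus a point. Hence there is $u$ such that $u$ and $2u$ lie in the high arc and the points
$$u,\quad2u,\quad f-u,\quad u+\tfrac12\tag{7}$$
are distinct from each other and from the points (6). These properties persist under small changes of $f$ and $u$.

Next, let $\epsilon>0$. By Dirichlet's approximation theorem, we can successively choose arbitrarily large integers $p_j$ such that $p_j\equiv1$ modulo $q_j=2p_1\cdots p_{j-1}$ and $(p_j-1)r$ is within $\epsilon/q_j$ of $\mathbb Z^n$. These integers are odd and pairwise coprime. If $N$ is the product of any subset of them, then $Nr$ is within $m\epsilon$ of $r$ in $I^n$. Together, the two observations show that step 1 below is possible.

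**Construction 25**

*1. Choose odd, pairwise coprime integers $p_1,\dots,p_m$. Write*
$$N=p_1\cdots p_m,\qquad\chi_j(x)=\tfrac N{p_j}\,\lambda_j\cdot x,\qquad f_j=\chi_j(r)\bmod1 .$$
*We require that $Nr$ be generic and that, for $f=f_j$, the points (6) be more than $10/p_j$ apart. We also require an open interval of values $u$ for which, with $f=f_1$, the points $u$ and $2u$ lie in the high arc and the points (6) and (7) are more than $10/p_1$ apart. Choose $u$ in this interval such that*
$$\xi\cdot Nr+(\alpha+\beta)p_1u\notin\mathbb Z\qquad\text{for every certificate.}\tag{8}$$

*2. Choose small $\eta_1,\dots,\eta_m>0$ such that no nontrivial integer combination of them lies in the rational span of $1$, $u$ and the components of $r$. Let $a_j=\frac12+\frac1{2p_j}$, which belongs to $\frac1{p_j}\mathbb Z$. Let $\gamma_j$ be the step function on $I^1$ that equals $\frac25$ on the low arc and $\frac35$ on the high arc of $f_j$, with the following exceptions.*

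- *It equals $\frac15$ within $\eta_j$ of $a_j$, within $2\eta_j$ of $-a_j$ and, if $j=1$, within $\eta_1$ of $u$.*
- *It equals $\frac45$ on the images of these intervals under $t\mapsto f_j-t$.*
- *It equals $\frac25$ on $(\frac{f_j+1}2-\eta_j,\frac{f_j+1}2)$ and $\frac35$ on $(\frac{f_j+1}2,\frac{f_j+1}2+\eta_j)$.*

*3. Choose a large $L$. Obtain $G_j$ from $\gamma_j$ by replacing each jump with a segment of slope $\pm L$ centered at the jump, and by setting*
$$G_j(t)=\min\{L|t|,\tfrac25\}\ \text{ near }0,\qquad G_j(t)=\max\{1-L|t-f_j|,\tfrac35\}\ \text{ near }f_j .$$
*Finally, let*
$$\phi=\frac1{m-4/5}\Big(\tfrac15\,G_1\circ\chi_1+\sum_{j\ge2}G_j\circ\chi_j\Big).$$

In all statements below, the $\eta_j$ are sufficiently small given step 1, and $L$ is sufficiently large given steps 1 and 2.

Each $G_j$ is piecewise linear with slopes $0$ and $\pm L$. It takes values in $[0,1]$ and is symmetric with respect to $f_j$. Note that $\gamma_j$ jumps upward at both $f_j/2$ and $(f_j+1)/2$. Each of its other jumps is located at $\pm\eta_j$ or $\pm2\eta_j$ plus a number in the rational span of step 2.

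**Lemma 26** *Let $\sigma_j$ be the slack of $G_j$ at three points with sum $f_j$.*

1. *We have $\sigma_j\ge0$, unless $j=1$ and two of the points are within $3\eta_1$ of $u$.*
2. *For $j\ge2$ we have $\sigma_j\ge\frac15$, unless one of the points is within $3\eta_j$ of $\frac1{p_j}\mathbb Z$.*
3. *The function $G_1$ is not subadditive.*

**Proof:** Values less than $\frac25$ occur only within $3\eta_j$ of $0$, of $\pm a_j$ or, if $j=1$, of $u$. This proves 2.

If one of the points, say $t$, is near $0$ and satisfies $G_j(t)=L|t|$, then $\sigma_j\ge0$ because $G_j$ is $L$-Lipschitz. Otherwise all three values are at least $\frac15$. If at most one is less than $\frac25$, then $\sigma_j\ge0$. Suppose that the values at $t$ and $t'$ are less than $\frac25$ and that these points are not both near $u$. Then $t+t'$ is within $6\eta_j$ of $0$, of $\pm1/p_j$ or, if $j=1$, of $u\pm a_1$. Hence $G_j(t+t')\le\frac25\le G_j(t)+G_j(t')$. This proves 1.

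Finally, $2G_1(u)=\frac25<\frac35=G_1(2u)$. □

**Proposition 27** *The function $\phi$ of Construction 25 is minimal.*

**Proof:** Only subadditivity needs proof. Assume by contradiction that the slack of $\phi$ at $(x,y,z)$ is negative, where $x+y+z=r$. Let $\sigma_j$ be the slack of $G_j\circ\chi_j$, and let $\eta=\max_j\eta_j$. We have $\sigma_1\ge-1$, and $\sigma_j\ge0$ for $j\ge2$. Hence $\sigma_1<0$, and $\sigma_j<\frac15$ for all $j\ge2$.

By Lemma 26, we may assume that $\chi_1(x)$ and $\chi_1(y)$ are within $3\eta$ of $u$. Note that $p_j\chi_j(x)=\lambda_j\cdot Nx$. By Lemma 26 again, we can divide $\Lambda\setminus\{\lambda_1\}$ into $X,Y,Z$ such that $\lambda_j\cdot Nx$, $\lambda_j\cdot Ny$ or $\lambda_j\cdot Nz$, respectively, is within $O(\eta)$ of an integer. For the certificate of this division,
$$(\xi+\alpha\lambda_1)\cdot Nx+(\xi+\beta\lambda_1)\cdot Ny+\xi\cdot Nz=\xi\cdot Nr+\alpha p_1\chi_1(x)+\beta p_1\chi_1(y).$$
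By (5), the left side is within $O(\eta)$ of an integer. Hence so is $\xi\cdot Nr+(\alpha+\beta)p_1u$. The implied constants do not depend on $\eta$ or $L$, so this contradicts (8) for small $\eta$. □

The next two lemmas provide the equalities that we need. Call $t$ *flat* for $G_j$ if $G_j$ is constant near $t$. The points $\pm a_j$ are flat and have value $\frac15$. For $b\in\{a_j,-a_j\}$, call $(t,b)$ a *step* if $t$ and $t+b$ are flat and $G_j(t+b)=G_j(t)+\frac15$.

**Lemma 28** *If $t$ is flat for $G_j$, then $(t,b)$ or $(t-b,b)$ is a step for some $b\in\{a_j,-a_j\}$. Moreover, $(2/p_j,a_j)$ and $(2/p_j,-a_j)$ are both steps.*

**Proof:** We omit the index $j$. The point $2/p$ is flat with value $\frac25$. The points $\frac2p\pm a\equiv\frac12+\frac2p\pm\frac1{2p}$ are flat with value $\frac35$. This proves the second claim.

If $(t,b)$ is a step, then so is $(f-t-b,b)$. For the first claim it is therefore enough to consider the values $\frac15$ and $\frac25$. Let $\|t\|$ denote the distance from $t$ to $\mathbb Z$.

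1. $G(t)=\frac15$. If $t$ is near $b=\pm a$, then $(t,b)$ is a step. If $t$ is near $u$, then $(t,a)$ is a step.
2. $G(t)=\frac25$ and $\|t\|<\frac32\eta$. Then $t-a$ is flat with value $\frac15$, so $(t-a,a)$ is a step.
3. $G(t)=\frac25$ and $\frac32\eta\le\|t\|\le3\eta$. Then $t+a$ is flat with value $\frac35$, so $(t,a)$ is a step.
4. $G(t)=\frac25$ and $\|t\|>3\eta$. We show that one of the points $t\pm a\equiv t+\frac12\pm\frac1{2p}$ is flat with value $\frac35$. The point $t+\frac12$ is within $\eta$ of the high arc. If it is within $1/p$ of an end of this arc, we take the point that lies further inside the arc. Otherwise both points lie in the high arc, at distance at least $\frac1{2p}$ from its ends. Such a point fails only if it is within $3\eta$ of $a$, $-a$, $f$ or $u$. By the spacing of the points (6) and (7), both fail only if $t+a$ is within $3\eta$ of $a$, which is excluded. □

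Call $x\in\mathbb R^n$ *regular* if no $\chi_j(x)$ is a breakpoint of $G_j$. Its *type* $\tau\in\{-1,0,1\}^m$ lists the signs of the slopes of the $G_j$ at $\chi_j(x)$. For any $\tau\in\{-1,0,1\}^m$, let
$$K_\tau=\{s\in\mathbb R^n:\ \tau_j\,\lambda_j\cdot s\ge0\text{ for all }j\}.$$

**Lemma 29** *If $\tau$ is the type of a regular point $x$, then $K_\tau$ is full-dimensional.*

**Proof:** Otherwise, by Gordan's theorem, the nonzero vectors $\tau_j\lambda_j$ have a nontrivial nonnegative linear dependence. One of minimal support is supported on a circuit $C$. We may therefore assume that $c_j\tau_j>0$ for all $j\in C$.

For $j\in C$, write $\chi_j(x)=b_j+\epsilon_j$, where $|\epsilon_j|\le1/L$ and $b_j$ is congruent modulo 1 to $0$, to $f_j$ or to a jump point of $\gamma_j$. We have
$$\sum_{j\in C}c_jp_j\chi_j(x)=N\sum_{j\in C}c_j\lambda_j\cdot x=0 .$$
Thus $\sum_Cc_jp_jb_j=O(1/L)$. This number lies in a finite union of cosets of $\mathbb Z$ that does not depend on $x$ or $L$. For large $L$ we obtain
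$$\sum_{j\in C}c_jp_jb_j=0,\qquad\sum_{j\in C}c_jp_j\epsilon_j=0.\tag{9}$$

By the choice of the $\eta_j$, no $b_j$ involves $\eta_j$. Hence $2b_j\equiv k_jf_j$ modulo 1, where $k_j=0$ if $b_j\equiv0$, $k_j=2$ if $b_j\equiv f_j$, and $k_j=1$ if $b_j\equiv f_j/2$ or $(f_j+1)/2$. Since $p_jf_j\equiv\lambda_j\cdot Nr$, the first equation in (9) gives
$$\Big(\sum_{j\in C}k_jc_j\lambda_j\Big)\cdot Nr\in\mathbb Z .$$
As $Nr$ is generic, the vector in parentheses is zero. The relation on $C$ is unique up to scaling, so all $k_j$ have a common value $k$.

If $k=0$, each $\epsilon_j$ has the sign of $\tau_j$. If $k=2$, each has the opposite sign. Both cases contradict the second equation in (9). If $k=1$, then $\tau_j=1$ and so $c_j>0$ for all $j\in C$. This contradicts $\sum_Cc_j\lambda_j\cdot y_0=0$. □

Let $E_0=\bigcap_jE(G_j\circ\chi_j)$. Let $W$ be the space of functions $\sum_jH_j\circ\chi_j$, where each $H_j$ is piecewise linear with period 1, vanishes at $0$, and has its breakpoints among those of $G_j$. The space $W$ is finite-dimensional, and its members are separable over $\Lambda$.

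**Proposition 30** *Every minimal function $\phi'$ with $E(\phi')\supseteq E_0$ belongs to $W$.*

**Proof:** By Lemma 5, $\phi'$ is continuous. A point of $\frac1{p_j}\mathbb Z^n$ has integer $\chi_i$ for all $i\ne j$. Its value $\chi_j$ can be any multiple of $1/p_j$ modulo 1, because $\lambda_j$ is primitive and $N/p_j$ is coprime to $p_j$. Hence, for every $b\in\prod_j\frac1{p_j}\mathbb Z$, we can fix a point $v(b)$ with $\chi_j(v(b))\equiv b_j$ for all $j$. The proof is in three steps.

*Step 1: $\phi'$ is affine near each regular point, with a gradient that depends only on the type.* Let $x$ be regular of type $\tau$. Call $b$ *suitable* for $x$ if $b_j=0$ when $\tau_j\ne0$, and $(\chi_j(x),b_j)$ is a step when $\tau_j=0$. In that case,
$$(x+s',\ v(b)+s)\in E_0\qquad\text{for all small }s'\in\mathbb R^n\text{ and all small }s\in K_\tau .$$
Indeed, if $\tau_j=0$, the three values of $G_j$ involved do not depend on $s,s'$. If $\tau_j\ne0$, then $G_j(\chi_j(s))=\tau_jL\chi_j(s)$, and $G_j$ has slope $\tau_jL$ near $\chi_j(x)$. By Lemma 29 and Proposition 4, $\phi'$ is affine near $x$, and its gradient $\kappa$ there satisfies
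$$\phi'(v(b)+s)-\phi'(v(b))=\kappa\cdot s\qquad\text{for small }s\in K_\tau.\tag{10}$$

For each $\tau$ with $K_\tau$ full-dimensional, we define a reference point $x_\tau=v(b^*)+s^*$. Here $b^*_j=2/p_j$ if $\tau_j=0$, $b^*_j=0$ otherwise, and $s^*$ is a small interior point of $K_\tau$. The point $x_\tau$ is regular of type $\tau$. By Lemma 28, it has suitable vectors, and every vector that is suitable for some point of type $\tau$ is suitable for $x_\tau$. Let $\kappa_\tau$ be the gradient of $\phi'$ at $x_\tau$. By (10), the gradient is $\kappa_\tau$ at every point of type $\tau$ that has a suitable vector.

Now let $x$ be any regular point of type $\tau$. For each flat $\chi_j(x)$ at which no step starts, use Lemma 28 to choose $b'_j$ such that $(\chi_j(x)-b'_j,b'_j)$ is a step. Let $b'_j=0$ for the other $j$. The point $x^-=x-v(b')$ has type $\tau$ and has a suitable vector. Also $(x^-+s',v(b'))\in E_0$ for small $s'$. Hence $\phi'$ is affine near $x$ with gradient $\kappa_\tau$.

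*Step 2: there are numbers $w_j(\pm1)$ such that, whenever $K_\tau$ is full-dimensional,*
$$\kappa_\tau=\kappa_0+\sum_{j:\,\tau_j\ne0}w_j(\tau_j)\lambda_j.\tag{11}$$
Suppose that $\tau_j\neq0$ and that $K_\tau\cap\lambda_j^\perp$ has dimension $n-1$. Let $\tau'$ be $\tau$ with its $j$-th entry replaced by zero, and let $b$ be suitable for $x_\tau$. For small $s\in K_\tau\cap\lambda_j^\perp$ we have $(x_{\tau'},v(b)+s)\in E_0$. The verification is as in Step 1, except that in coordinate $j$ we use $\chi_j(v(b)+s)\equiv0$.

The point $x_{\tau'}+v(b)$ is regular of type $\tau'$. Hence $\phi'(v(b)+s)-\phi'(v(b))=\kappa_{\tau'}\cdot s$ for these $s$. Comparing with (10), we see that $\kappa_\tau-\kappa_{\tau'}$ is a multiple of $\lambda_j$.

When $\tau$ has one nonzero entry, this defines $w_j(\tau_j)$. When it has more, $K_\tau$ has at least two $(n-1)$-dimensional faces, with nonparallel normals $\lambda_j$ and $\lambda_k$. By induction on the number of nonzero entries, the difference between the two sides of (11) is a multiple of both $\lambda_j$ and $\lambda_k$. It is therefore zero.

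*Step 3: $\phi'\in W$.* Let $H_j:\mathbb R\to\mathbb R$ be continuous with $H_j(0)=0$. Give it slope $w_j(\pm1)p_j/N$ where $G_j$ has slope $\pm L$, and slope $0$ elsewhere. By (11), the continuous function $\phi'-\sum_jH_j\circ\chi_j$ has gradient $\kappa_0$ outside a locally finite union of hyperplanes. Hence it is linear. Subtract a linear function from each $H_j$ to make it periodic. The difference $\phi'-\sum_jH_j\circ\chi_j$ is then linear and periodic, so it is zero. □

**Theorem 31** *If some vector of $\Lambda$ is not isolable, then for every generic right-hand-side there is a facet that is separable over $\Lambda$ and is not aggregated.*

**Proof:** Let $\mathcal Q$ be the set of minimal functions $\phi'$ with $E(\phi')\supseteq E_0$. It contains the function $\phi$ of Construction 25, and $\mathcal Q\subseteq W$ by Proposition 30.

There is a subdivision of $[0,1]^{2n}$ into finitely many polytopes on each of which $\Delta\phi'$ is affine for every $\phi'\in W$. On $W$, subadditivity is therefore equivalent to finitely many inequalities $\Delta\phi'(x,y)\ge0$, and it implies nonnegativity. Symmetry and the condition $E(\phi')\supseteq E_0$ are linear equations. Minimal functions take values in $[0,1]$, so $\mathcal Q$ is a polytope.

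Let $\phi_0$ be a vertex of $\mathcal Q$, and let $\phi'$ be minimal with $E(\phi')\supseteq E(\phi_0)$. Then $\phi'\in\mathcal Q$, and every defining inequality that is tight at $\phi_0$ is tight at $\phi'$. Hence $\phi'=\phi_0$. By Theorem 3, every vertex of $\mathcal Q$ is a facet.

The function $\phi$ is a convex combination of these vertices, and the summands of a separable function are unique. If all vertices were aggregated, every summand of $\phi$ would be subadditive. This contradicts part 3 of Lemma 26. □

We say that $\Lambda$ is in *general position* if every subset of at most $n$ of its vectors is linearly independent.

**Corollary 32** *Let $n\ge2$, and let $\Lambda$ be in general position.*

1. *If $|\Lambda|\le2n-1$, then every facet that is separable over $\Lambda$ is aggregated.*
2. *If $|\Lambda|=2n$, then for every generic right-hand-side there is a genuinely $n$-dimensional separable facet whose set of directions is $\Lambda$.*

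**Proof:** In the first case, divide $\Lambda\setminus\{\lambda_i\}$ into sets $X,Y$ of size at most $n-1$. Neither has $\lambda_i$ in its span, so $\lambda_i$ is isolable and Theorem 24 applies.

In the second case, consider any division $X,Y,Z$. If one of the sets has at least $n$ elements, then the corresponding variable in (4) is zero, and the map is not onto. Otherwise the domain of (4) has dimension $3n-(2n-1)=n+1$, and again the map is not onto. Theorem 31 gives a facet that is not aggregated. By the first case, it uses all $2n$ vectors. □

**Example 33** *For $n=2$, every set of distinct directions is in general position. Hence a facet of the form $g_1(x)+g_2(y)+g_3(x+y)$, with piecewise linear $g_j$ of period 1, has only one nonconstant term. In contrast, for every generic right-hand-side there is a facet*
$$g_1(x)+g_2(y)+g_3(x+y)+g_4(x-y)$$
*in which all four terms are nonconstant.* □

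## 8 Conclusion.

In this paper, we proved that a genuinely $n$-dimensional piecewise linear facet has at least $2n-1$ edge directions. For $n\ge2$, the rational sets of directions that attain this bound are exactly the triangle trees. We also determined, for generic right-hand-sides, the sets of aggregated rows over which a sum of one-dimensional piecewise linear functions can be a facet without being a single aggregation. In both constructions, a summand that violates subadditivity is repaired by the slack of the others.

Three questions remain. First, can every triangle tree whose triangles span rational planes be realized when some of its directions are irrational? Second, which sets of aggregated rows yield new facets for right-hand-sides that are not generic, such as half-integer ones? Third, which sets of more than $2n-1$ directions are the direction sets of facets?

## References

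[1] A. Basu, M. Conforti, M. Di Summa, and J. Paat, *Extreme functions with an arbitrary number of slopes*, Math. Program. **172** (2018), 303–327.

[2] A. Basu, R. Hildebrand, and M. Köppe, *Light on the infinite group relaxation*, arXiv:1410.8584.

[3] A. Basu, R. Hildebrand, and M. Köppe, *Equivariant perturbation in Gomory and Johnson's infinite group problem. III. Foundations for the $k$-dimensional case with applications to $k=2$*, Math. Program. **163** (2017), 301–358.

[4] A. Basu, R. Hildebrand, M. Köppe, and M. Molinaro, *A $(k+1)$-slope theorem for the $k$-dimensional infinite group relaxation*, SIAM J. Optim. **23** (2013), 1021–1040.

[5] A. Basu, R. Hildebrand, and M. Molinaro, *Minimal cut-generating functions are nearly extreme*, Math. Program. **172** (2018), 329–349.

[6] G. Cornuéjols and M. Molinaro, *A 3-slope theorem for the infinite relaxation in the plane*, Math. Program. **142** (2013), 83–105.

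[7] S. S. Dey and J.-P. P. Richard, *Facets of two-dimensional infinite group problems*, Math. Oper. Res. **33** (2008), 140–166.

[8] S. S. Dey and J.-P. P. Richard, *Relations between facets of low- and high-dimensional group problems*, Math. Program. **123** (2010), 285–313.

[9] R. E. Gomory and E. L. Johnson, *Some continuous functions related to corner polyhedra, parts I and II*, Math. Program. **3** (1972), 23–85 and 359–389.

[10] R. E. Gomory and E. L. Johnson, *T-space and cutting planes*, Math. Program. **96** (2003), 341–375.

[11] B. Green and T. Tao, *Linear equations in primes*, Ann. of Math. **171** (2010), 1753–1850.

[12] E. L. Johnson, *On the group problem for mixed integer programming*, Math. Prog. Study **2** (1974), 137–179.

[13] T. M. Lebair and A. Basu, *Approximation of minimal functions by extreme functions*, arXiv:1708.04344.

[14] L. Lovász and Y. Yemini, *On generic rigidity in the plane*, SIAM J. Algebraic Discrete Methods **3** (1982), 91–98.

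[15] R. Rado, *A theorem on independence relations*, Quart. J. Math. Oxford **13** (1942), 83–89.

[16] G. C. Shephard, *Decomposable convex polyhedra*, Mathematika **10** (1963), 89–95.
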